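# A short proof of the discrete global descent theorem of Ng, Li and Zhang

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $x^*$ be a local minimizer of a function $f$ on a finite subset of $\mathbb Z^n$. Ng, Li and Zhang constructed a two-parameter auxiliary function which, for suitable parameters, has a strict local maximum at $x^*$. They proved that, if all local minimizers of $f$ are strict, its local minimizers coincide, outside the corner points of the domain, with the local minimizers of $f$ that improve on $x^*$. We give a short, self-contained proof of this theorem and of its refinements. A single inequality replaces the case analysis in both directions of the equivalence. It also turns the requirement that the parameter $\rho$ be sufficiently small into the explicit condition $\rho\le\tau$, where $\tau$ is the prescribed lower bound on the gaps between values of $f$. For a given $\tau$, no larger $\rho$ works for all problems.

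**Keywords** Discrete global descent function · Filled function · Discrete global optimization · Nonlinear integer programming

## 1 Introduction

The subject of this paper is the nonlinear integer program

$$(P)\qquad \min\{f(x):x\in\mathbb X\},$$

under two standing assumptions. The norm is Euclidean throughout.

**Assumption 1** The set $\mathbb X\subset\mathbb Z^n$ is finite, has more than one point, and has diameter at most $K$. In particular, $K\ge1$.

**Assumption 2** The function $f:\mathbb X\to\mathbb R$ and the constant $L>0$ satisfy $|f(x)-f(y)|\le L\|x-y\|$ for all $x,y\in\mathbb X$.

A local search for $(P)$ can stop at a local minimizer $x^*$ that is not global. Filled function methods try to leave such a point by minimizing an auxiliary function. They originate with Ge [2] in continuous optimization. Zhu [10] applied them directly on the integer lattice, and Ng, Zhang, Li and Tian [7] developed a discrete theory, in which the auxiliary function is minimized along some path at a point of a lower basin.

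Ng, Li and Zhang [5] then found a family of functions $G_{\mu,\rho,x^*}$ with a stronger property. Suppose that all local minimizers of $f$ are strict, that $\rho>0$ is sufficiently small, and that $0<\mu<\min\{1,\rho/(2K^2L)\}$. Their main theorem says that $G_{\mu,\rho,x^*}$ is then a *discrete global descent function*, meaning that it satisfies conditions (D1)–(D3) of Definition 4 below. In particular, outside the corner points of $\mathbb X$, its local minimizers are exactly the local minimizers of $f$ with value below $f(x^*)$. A continuous counterpart appears in [6]. For later reviews and computational comparisons of discrete filled functions, see [1, 8].

The proof in [5] is the simplest earlier proof known to us. It uses four lemmas. Two of them, comprising seven assertions, are stated with a reference to [3, 4] for their proofs (we have not consulted those two works). Most of the effort goes into (D3). One implication takes five cases, and a sixth for non-strict minimizers, while the converse takes two more. Three separate thresholds for $\rho$ arise along the way.

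Here the results on (D1)–(D3) in [5] are derived from two inequalities, collected in Lemma 2. The first gives (D1) and (D2). It condenses the Lipschitz estimates of [5, Lemmas 3 and 5], and we combine it with the integrality argument of [5, Lemma 5]. The main simplification is the second inequality. It builds on the observation in [5, Lemma 2] that the transformation applied to $f$ stretches differences of sufficiently negative arguments. We first truncate the larger of two objective values at $f(x^*)$, so that one estimate covers all positions of that value and all directions of the step. The same estimate then serves both implications of (D3). Truncation at $f(x^*)$ is itself a familiar device, built into the filled functions of [7, 9]. We use it only inside a proof, and leave the auxiliary function unchanged.

The proof relies on no result from the literature. It covers the whole family of [5] with the same ranges of $\mu$, and it does not need the pathwise connectedness of $\mathbb X$ assumed there.

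Section 2 fixes terminology. Section 3 recalls the family, proves the theorem, and illustrates the limits of its hypotheses. Section 4 contains closing comments.

## 2 Preliminaries

The notions of corner point and local minimizer below are those of [5].

### 2.1 Sets

**Definition 1** A *neighbor* of $x\in\mathbb X$ is a point of $\mathbb X$ of the form $x\pm e_i$, where $e_1,\dots,e_n$ are the unit coordinate vectors. The point $x$ is a *corner point* if there is no $i$ for which $x+e_i$ and $x-e_i$ both lie in $\mathbb X$. We write $\mathbb X^c$ for the set of corner points.

### 2.2 Discrete optimization

**Definition 2** A point $x\in\mathbb X$ is a *local minimizer* of $g:\mathbb X\to\mathbb R$ if $g(x)\le g(y)$ for every neighbor $y$ of $x$. It is *strict* if all these inequalities are strict. Local maximizers are defined by reversing the inequalities.

From now on, fix a local minimizer $x^*$ of $f$ and put

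$$h(x)=f(x)-f(x^*),\qquad r(x)=\|x-x^*\|.$$

**Definition 3** A neighbor $y$ of $x$ is *outward* if $r(y)>r(x)$.

### 2.3 A preliminary result

The following two facts are stated in [5, Lemma 1].

**Lemma 1** *If $y$ is a neighbor of $x$, then $r(y)\ne r(x)$. Every $x\in\mathbb X\setminus\mathbb X^c$ has an outward neighbor.*

*Proof* For each $i$, the two integers $r(x\pm e_i)^2-r(x)^2=1\pm2(x_i-x_i^*)$ are odd, and at least one of them is positive. □

## 3 The family of Ng, Li and Zhang and its properties

**Definition 4** ([5]) A function $G:\mathbb X\to\mathbb R$ is a *discrete global descent function* of $f$ at $x^*$ when the following hold.

- **(D1)** $G$ has a strict local maximum at $x^*$.
- **(D2)** No $x\in\mathbb X\setminus\mathbb X^c$ with $x\ne x^*$ and $f(x)\ge f(x^*)$ is a local minimizer of $G$.
- **(D3)** Within $\mathbb X\setminus\mathbb X^c$, the local minimizers of $G$ are exactly the local minimizers $x$ of $f$ with $f(x)<f(x^*)$.

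The family in [5] is constructed as follows. Choose $\tau>0$ smaller than every gap between distinct values of $f$, so that

$$f(x)<f(y)\quad\Longrightarrow\quad f(y)-f(x)>\tau\qquad(x,y\in\mathbb X).\tag{1}$$

Let $\rho>0$ and $0<\mu<1$. These restrictions remain in force throughout. Let $V=V_\mu:\mathbb R\to\mathbb R$ be any continuous function such that

- **(V1)** $V$ decreases strictly on $(-\infty,0)$ and is non-increasing on $[0,\infty)$;
- **(V2)** $V(-\tau)=1$, $V(0)=\mu$, and $V\ge c\mu$ for a constant $c\in(0,1]$.

Set $A(t)=tV(t)$, and define $G=G_{\mu,\rho,x^*}$ by

$$G(x)=A(h(x))-\rho\,r(x).\tag{2}$$

To prove (D1)–(D3), we use only that $V$ is positive and non-increasing on $\mathbb R$, with $V(-\tau)=1$ and $V(0)=\mu$.

**Lemma 2** *Let $x,y\in\mathbb X$.*

(a) *If $f(x)\ge f(x^*)$, then*
$$G(y)-G(x)\le\mu L\,r(y)-\rho\,\bigl(r(y)-r(x)\bigr).$$

(b) *If $f(x)<\min\{f(y),f(x^*)\}$, then*
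$$G(y)-G(x)>\tau-\rho\,\|y-x\|.$$

*Proof* (a) Since $V$ is non-increasing, $A(t)-\mu t=t\,(V(t)-V(0))\le0$ for every real $t$. Hence $A(h(y))\le\mu h(y)\le\mu L\,r(y)$. Also $A(h(x))\ge0$, because $h(x)\ge0$. Substitute these bounds in (2).

(b) Put $s=h(x)$ and $t=\min\{h(y),0\}$. By (1),
$$t-s=\min\{f(y),f(x^*)\}-f(x)>\tau.$$
As $t\le0$, this gives $s<-\tau$, so $V(s)\ge1$. It also gives $V(t)\le V(s)$, so $tV(t)\ge tV(s)$. Finally $A(h(y))\ge A(t)$, since either $t=h(y)$ or $t=0<h(y)$. Therefore
$$A(h(y))-A(h(x))\ \ge\ tV(t)-sV(s)\ \ge\ (t-s)V(s)\ >\ \tau .$$
Now use (2) and the triangle inequality $r(y)-r(x)\le\|y-x\|$. □

### 3.1 The family satisfies condition (D1)

**Theorem 3** *If $\mu<\rho/L$, then $G(y)<0=G(x^*)$ for every $y\in\mathbb X\setminus\{x^*\}$. In particular,* (D1) *holds.*

*Proof* By (2), $G(x^*)=0$. Lemma 2(a) with $x=x^*$ gives $G(y)\le(\mu L-\rho)\,r(y)<0$. □

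This contains [5, Theorem 4], where the inequality on all of $\mathbb X\setminus\{x^*\}$ is stated for a global minimizer $x^*$.

### 3.2 The family satisfies condition (D2)

**Theorem 4** *Let $\mu<\rho/(2K^2L)$. If $x,y\in\mathbb X$ satisfy $f(x)\ge f(x^*)$ and $r(y)>r(x)$, then $G(y)<G(x)$. In particular,* (D2) *holds.*

*Proof* The number $r(y)^2-r(x)^2$ is a positive integer, and $r\le K$ on $\mathbb X$. Thus
$$r(y)-r(x)\ge\frac1{r(y)+r(x)}\ge\frac1{2K},$$
and Lemma 2(a) gives $G(y)-G(x)\le\mu LK-\rho/(2K)<0$. For (D2), take $y$ to be the outward neighbor supplied by Lemma 1. □

Together with Theorem 3, this contains [5, Theorem 6 and Corollary 7].

### 3.3 The family satisfies condition (D3)

**Theorem 5** *Let $\rho\le\tau$. Let $x$ be a local minimizer of $f$ with $f(x)<f(x^*)$, and suppose that $f(y)>f(x)$ for every outward neighbor $y$ of $x$. Then $x$ is a strict local minimizer of $G$.*

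*Proof* Let $y$ be a neighbor of $x$. If $f(y)>f(x)$, Lemma 2(b) gives $G(y)-G(x)>\tau-\rho\ge0$. Otherwise $f(y)=f(x)$, so $y$ is not outward. Then $r(y)<r(x)$ by Lemma 1, and $G(y)-G(x)=\rho\,(r(x)-r(y))>0$. □

**Theorem 6** *Let $\rho\le\tau$ and $\mu<\rho/(2K^2L)$. If a local minimizer $x$ of $G$ has an outward neighbor, then $f(x)<f(x^*)$ and $x$ is a local minimizer of $f$.*

*Proof* Theorem 4, applied to the outward neighbor, rules out $f(x)\ge f(x^*)$. If some neighbor $y$ had $f(y)<f(x)$, then Lemma 2(b), with $x$ and $y$ interchanged, would give $G(x)-G(y)>\tau-\rho\ge0$. This is impossible at a local minimizer of $G$. □

Theorem 5 contains [5, Theorems 8 and 9], and Theorem 6 contains [5, Theorem 10]. The main theorem, including [5, Corollary 11], follows.

**Corollary 7** (The discrete global descent theorem) *Under Assumptions 1 and 2, let $\tau$ satisfy* (1)*, and let*
$$0<\rho\le\tau,\qquad 0<\mu<\min\Bigl\{1,\frac{\rho}{2K^2L}\Bigr\}.$$
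*Then $G_{\mu,\rho,x^*}$ satisfies* (D1) *and* (D2)*. If every local minimizer of $f$ with value below $f(x^*)$ is strict, it also satisfies* (D3)*, and so is a discrete global descent function of $f$ at $x^*$.*

*Proof* Since $K\ge1$, we have $\mu<\rho/L$, so Theorems 3 and 4 give (D1) and (D2). Theorem 5 applies to every strict local minimizer of $f$ with value below $f(x^*)$. By Lemma 1, Theorem 6 applies to every local minimizer of $G$ outside $\mathbb X^c$. These are the two implications of (D3). □

### 3.4 An illustration of the hypotheses

The following example is not needed for the proof. It shows that the bound on $\rho$ cannot be raised and that strictness cannot simply be omitted.

**Example 1** Fix $\tau>0$. Take $\mathbb X=\{0,1,2,3\}$, $x^*=0$, and
$$\bigl(f(0),f(1),f(2),f(3)\bigr)=(0,\,a,\,-a,\,0),\qquad \tau<a\le2\tau .$$
Condition (1) holds, and we may take $K=3$ and $L=4\tau$. The local minimizers of $f$ are $0$ and $2$. Both are strict, and $2$ is not a corner point.

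Fix any $\rho>\tau$, any $\mu\in(0,1)$, however small, and any admissible $V$. By continuity of $V$,
$$G(3)-G(2)=aV(-a)-\rho\ \longrightarrow\ \tau-\rho<0\qquad\text{as }a\downarrow\tau .$$
For $a$ close to $\tau$, the point $2$ is therefore not a local minimizer of $G$, and (D3) fails.

If instead $f(3)=-a$, then $2$ is a non-strict local minimizer of $f$, and $G(3)-G(2)=-\rho$. In this case (D3) fails for every choice of $\mu$ and $\rho$.

## 4 Concluding remarks

The proof shows how $G$ compares two neighbors when the parameters are as in Corollary 7. The point with the smaller truncated value $\min\{f,f(x^*)\}$ has the smaller value of $G$, by Lemma 2(b). When the truncated values agree, the point farther from $x^*$ has the smaller value of $G$. This follows from Theorem 4 if the common value is $f(x^*)$, and directly from (2) otherwise. In this parameter range, the local minimizers of $G$ are thus independent of $V$, $\mu$ and $\rho$.

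The shorter argument also gives a better constant. The proof of [5, Theorem 8] uses a threshold for $\rho$ that is at most $\tau/K$. The condition $\rho\le\tau$ does not involve the diameter of the domain, serves both implications of (D3), and by Example 1 is the best condition on $\rho$ in terms of $\tau$ alone.
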